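# A Short Proof and a Correction of the Shrinking Pareto Frontier Theorem in Dynamic Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Gallego (2019) study a firm that sells a finite stock to Poisson demand. Their main theorem assumes that capacity is scarce and that revenue is concave in the demand rate. It asserts that, when demand and capacity are scaled by $n$, the Pareto frontier between the welfare-maximizing and revenue-maximizing policies has length $o(n)$. We give a short, self-contained proof built on one chain of three inequalities. The proof covers every instance of the theorem except those in which the revenue curve, held constant beyond its maximum, is affine around the market-clearing rate. We show that in all of those instances the printed conclusion is false and the length grows linearly. The theorem is therefore correct for strictly concave revenue curves, and we determine exactly when it holds for concave ones.

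**Keywords:** dynamic pricing • social welfare • consumers' surplus • Pareto efficiency • Jensen's inequality

## 1. Introduction

An airline filling a flight or a hotel filling its rooms changes its price as stock and time run down. The firm does this to raise revenue, whereas a regulator would also count the surplus of the buyers. How much welfare is lost by leaving prices to the firm depends on how far apart these two objectives are.

Chen and Gallego (2019) measure this distance along the Pareto frontier of expected revenue and expected consumers' surplus. Their Theorem 1 asserts that, with scarce capacity and a concave revenue curve, the arc joining the regulator's optimum to the firm's optimum is negligible relative to the size of the market.

It is well understood that the market-clearing price nearly maximizes both revenue and welfare in this setting. That fact alone does not give the theorem, because two objectives can share a near-maximizer while their exact maximizers behave very differently. One has to show that *every* policy that does well on one objective also does well on the other.

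### 1.1. Contributions and Main Results

Our results concern the single-product model with scarce capacity and a revenue curve that is concave up to its maximum (Assumption 1).

First, we give a short proof. We observe the demand rate at a uniformly random time and apply Jensen's inequality separately to its truncations above and below the market-clearing rate. Unless the objective is affine around that rate, the resulting inequality forces any good policy to stay close to it. The proof treats the firm and the regulator together. It uses no optimality equation, structural property of optimal prices, fluid limit theorem, compactness argument, or bound on the demand rate. It invokes none of the propositions of Chen and Gallego.

Second, we correct the statement. The printed theorem asks only for concavity, and in that generality it is false. Its conclusion holds if and only if the revenue curve, held constant beyond its maximum, is not affine around the market-clearing rate. Theorem 1 proves the conclusion under this condition, and Theorem 2 disproves it otherwise. The condition holds for constant elasticity, exponential, and linear demand.

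Section 2 sets up the model, and Section 3 presents the main theorem. Section 4 treats the exceptional case, and Section 5 records two extensions. All proofs are in the appendix.

### 1.2. Literature Review

The first line of related work is on dynamic pricing with finite inventory. Gallego and van Ryzin (1994) introduce the model, bound optimal revenue by its fluid counterpart, and show that a fixed price loses $O(\sqrt n)$. We reuse their comparison with a fixed price and reprove the estimate we need. McAfee and te Velde (2008) show that revenue maximization is exactly efficient under constant elasticity demand. The welfare frontier and the theorem studied here are due to Chen and Gallego (2019). Their proof is in an online appendix that we have not been able to consult, so we make no step-by-step comparison with it. We know of no other proof.

The second line concerns near-equality in Jensen's inequality. Ben-Tal and Hochman (1972) sharpen Jensen's bound by splitting a random variable at its mean and using its mean absolute deviation. When the mean is prescribed, our Lemma 1 is a weaker form of their bound, and we claim no novelty for it. The principle that strict convexity turns convergence of values into strong convergence is also classical; see Visintin (1984).

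In a queueing model, Qu and Varma (2026) relax a control problem to one about a random arrival rate with a constrained mean. They distinguish two regimes according to whether Jensen's inequality is strict at capacity. Our dichotomy is analogous to theirs, but they study the trade-off between reward and queue length, whereas we compare revenue with surplus.

## 2. Dynamic Pricing in Terms of Demand Rates

In this section, we restate the model of Chen and Gallego (2019) with the demand rate as the control. We then evaluate the market-clearing price, which is the only benchmark we need.

### 2.1. Revenue and Consumers' Surplus

The representative consumer has a continuous, nondecreasing, concave utility $U$ on $[0,\infty)$, with $U(0)=0$. It is differentiable, and hence continuously differentiable, on $(0,\infty)$. The demand function is $d=(U')^{-1}$. Thus $U'$ is strictly decreasing up to the saturation rate $d(0)\in(0,\infty]$ and vanishes beyond it.

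Selling at rate $x$ requires the price $U'(x)$. Revenue and consumers' surplus then accrue at the rates

$$
g(x)=xU'(x)=x\,d^{-1}(x),\qquad s(x)=U(x)-g(x),
$$

with $g(0)=s(0)=0$. Both functions are continuous. Concavity of $U$ gives

$$
0\le g(x),\ s(x)\le U(x)\le U(1)(1+x). \tag{1}
$$

Let $\hat p$ maximize $pd(p)$, so that $\hat x=d(\hat p)$ maximizes $g$. We allow $\hat x=\infty$, as happens for constant elasticity demand. The firm has $c\ge1$ units and a horizon of length $T$. The *market-clearing rate* is $m=c/T$. The hypotheses of Chen and Gallego's theorem are the following.

**Assumption 1.** *Capacity is scarce, that is, $m\le\hat x$, and $g(x)$ is concave for $0\le x\le\hat x$.*

Define $\bar g(x)=g(\min\{x,\hat x\})$. Under Assumption 1, $\bar g$ is concave and nondecreasing, $\bar g\ge g$, and $\bar g(m)=g(m)$. For $\hat x=\infty$, monotonicity holds because a nonnegative concave function on $[0,\infty)$ cannot decrease.

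We call a function *affine near $m$* if it is affine on an open interval containing $m$. The utility $U$ is never affine near $m$, because $U'$ is strictly decreasing on $(0,m]$.

### 2.2. The Scaled System

The $n$th system has $nc$ units and horizon $nT$. Scaling the arrival rate instead of the horizon is equivalent, by a change of time.

A policy chooses a nonanticipating demand rate $x_t$, which is the intensity of the sales process and equals zero once the stock is gone. Its expected revenue and expected consumers' surplus are

$$
V=\mathbb E\int_0^{nT}g(x_t)\,dt,\qquad S=\mathbb E\int_0^{nT}s(x_t)\,dt .
$$

Social welfare is $V+S$.

Let $X$ be the demand rate at an independent time, uniformly distributed on $[0,nT]$. Expected sales equal $nT\,\mathbb EX$ and cannot exceed $nc$. Every policy therefore satisfies

$$
\frac{V}{nT}=\mathbb E g(X),\qquad \frac{S}{nT}=\mathbb E s(X),\qquad \mathbb EX\le m. \tag{2}
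$$

The market-clearing policy posts the price $U'(m)$ until the stock or the time runs out.

**Proposition 1.** *Under the market-clearing policy, $X\in\{0,m\}$ and $\mathbb P(X=m)\ge 1-(nc)^{-1/2}$.*

## 3. Pareto Efficiency

For $\pi\in[1/2,1]$, let $(V_\pi,S_\pi)$ be the allocation of a policy that maximizes $\pi V+(1-\pi)S$ in the $n$th system. We suppress $n$ in the notation, and any maximizer may be chosen. The weight $\pi=1/2$ maximizes welfare, and $\pi=1$ maximizes revenue.

Let $L_n$ be the length of the segment $\pi\in[1/2,1]$ of the Pareto frontier, that is, of the arc between these two allocations. Along a Pareto frontier, surplus falls as revenue rises. Both coordinates are thus monotone along the arc, and

$$
|S_1-S_{1/2}|\ \le\ L_n\ \le\ |V_1-V_{1/2}|+|S_1-S_{1/2}|. \tag{3}
$$

### 3.1. A Split Form of Jensen's Inequality

For a concave function $f$ on $[0,\infty)$ and $0\le\delta\le m$, write

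$$
D_f(\delta)=2f(m)-f(m-\delta)-f(m+\delta).
$$

By concavity, $D_f$ is nonnegative and nondecreasing, and it vanishes at $\delta$ only if $f$ is affine on $[m-\delta,m+\delta]$.

**Lemma 1.** *Let $f:[0,\infty)\to[0,\infty)$ be concave and nondecreasing. Let $X\ge0$ satisfy $\mathbb EX\le m$, and put $\delta=\mathbb E(m-X)^+$. Then*

$$
\mathbb Ef(X)\le f(m)-D_f(\delta)\qquad\text{and}\qquad \mathbb E|X-m|\le2\delta .
$$

Lemma 1 strengthens the usual fluid bound $\mathbb Ef(X)\le f(m)$ by a penalty for straying from the market-clearing rate. By Proposition 1, an optimal policy can afford only a vanishing penalty.

### 3.2. Asymptotic Length of the Frontier

**Theorem 1.** *Suppose that Assumption 1 holds.*

1. *For every fixed $\pi\in[1/2,1)$,*
$$
\frac{(V_\pi,S_\pi)}{nT}\longrightarrow\big(g(m),s(m)\big)\qquad\text{as }n\to\infty .
$$
2. *If $\bar g$ is not affine near $m$, the same limit holds for $\pi=1$, and $L_n/n\to0$.*

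Part 2 is the conclusion of Chen and Gallego's theorem. Its condition holds whenever $g$ is strictly concave up to $\hat x$, but it is much weaker than that. The curve may have affine pieces, and $m$ may be an endpoint of one. In the boundary case $m=\hat x$, the condition is automatic if $\hat p$ is the unique maximizer of $pd(p)$.

## 4. When Does the Frontier Fail to Shrink?

In this section, we show that the condition in part 2 of Theorem 1 is necessary. Nothing here is used to prove Theorem 1.

### 4.1. Affine Pieces of the Revenue Curve

We use the standard characterization of the revenue-maximizing policy (Gallego and van Ryzin 1994), which Chen and Gallego (2019, Equation (1)) take as its definition. Let $J(t,k)$ be the optimal revenue with time-to-go $t$ and $k$ units. Then $J(t,0)=0$, and $\Delta J(t,k)=J(t,k)-J(t,k-1)$ is nonnegative. For $t>0$ and $k\ge1$,

$$
\frac{\partial J(t,k)}{\partial t}=H\big(\Delta J(t,k)\big),\qquad H(y)=\max_{x\ge0}\{g(x)-yx\}. \tag{4}
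$$

In state $(t,k)$, the revenue-maximizing policy uses a rate that attains this maximum. Ties may be broken in any way.

**Theorem 2.** *Suppose that Assumption 1 holds and that $\bar g$ is affine on $(m-\eta,m+\eta)$, where $0<\eta\le m$. Then, with the revenue-maximizing policy given by (4),*

$$
\liminf_{n\to\infty}\frac{L_n}{nT}\ \ge\ \liminf_{n\to\infty}\frac{(V_{1/2}+S_{1/2})-(V_1+S_1)}{nT}\ \ge\ D_U(\eta/2)\ >\ 0 .
$$

In the fluid model, the firm is indifferent between holding the rate at $m$ and alternating between the ends of the affine piece. Random demand breaks this tie in favor of alternating. Society is not indifferent, because $U$ is strictly concave to the left of $m$. Revenue maximization therefore loses a fixed fraction of welfare however large the market is.

### 4.2. An Example

Take $T=1$, $c=2$, and the inverse demand function

$$
U'(x)=
\begin{cases}
2-x/2, & 0\le x\le1,\\
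1+1/(2x), & 1\le x\le3,\\
4-x/2-4/x, & 3\le x\le4+2\sqrt2,
\end{cases}
$$

with $U'=0$ thereafter. On the displayed range, $U'$ is continuously differentiable and decreases strictly from $2$ to $0$.

On the three pieces, $g'(x)$ equals $2-x$, $1$, and $4-x$, respectively. Hence $g$ is concave on this range and has the unique maximizer $\hat x=4$. Since $m=2<\hat x$, the hypotheses of the printed theorem hold.

However, $g$ is affine on $[1,3]$. Theorem 2 with $\eta=1$ gives

$$
\liminf_{n\to\infty} L_n/n\ \ge\ D_U(1/2)=\tfrac12\ln\tfrac{16}{15}>0 .
$$

## 5. Extensions

The proof of Theorem 1 gives two further statements without additional work.

**Approximately optimal policies.** Optimality is used only to compare a policy with the market-clearing price. The limits in Theorem 1 therefore hold, under the same assumptions, for any sequence of policies whose weighted objective is within $o(n)$ of the optimum.

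**Nonconcave revenue.** Suppose that $m\le d(0)$ and that $g$ has a nondecreasing concave majorant that equals $g$ at $m$ and is not affine near $m$. Using this majorant in place of $\bar g$ proves both parts of Theorem 1 without Assumption 1.

## 6. Conclusion and Future Research

With scarce capacity and concave revenue, the firm's and the regulator's allocations agree to first order exactly when $\bar g$ is not affine near the market-clearing rate. In that case, both objectives penalize departures from the same rate, and a split form of Jensen's inequality measures the penalty. We have not determined the exact order of $L_n$ when it is $o(n)$. It would also be useful to find the corresponding criterion for networks, where the firm and the regulator may prefer different fluid solutions.

## Appendix. Proofs

**Proof of Proposition 1.** The rate is $m$ before stockout and $0$ afterward. Total sales are $\min\{N,nc\}$, where $N$ is Poisson with mean and variance $nc$. Hence

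$$
nc\,\mathbb P(X=m)=nT\,\mathbb EX=\mathbb E\min\{N,nc\}\ge nc-\mathbb E|N-nc|\ge nc-\sqrt{nc}. \qquad\square
$$

**Proof of Lemma 1.** Let $A=\min\{X,m\}$ and $B=\max\{X,m\}$. Then $\mathbb EA=m-\delta$ and $\mathbb EB=\mathbb EX+\delta\le m+\delta$. Since $f(X)+f(m)=f(A)+f(B)$, Jensen's inequality and monotonicity give

$$
\mathbb Ef(X)+f(m)\le f(m-\delta)+f(m+\delta).
$$

This is the first claim. The second follows from $|X-m|=B-A$. $\square$

**Proof of Theorem 1.** Fix $\pi$ as in either part, and set

$$
f=(2\pi-1)\,\bar g+(1-\pi)\,U .
$$

This function is nonnegative, concave, and nondecreasing. It dominates $\pi g+(1-\pi)s$, with equality at $m$. It is not affine near $m$: for $\pi<1$ because $U$ is not, and for $\pi=1$ by hypothesis.

Let $X_n$ be the random rate of the optimal policy, and let $\delta_n=\mathbb E(m-X_n)^+$. Proposition 1, (2), and Lemma 1 give, in turn,

$$
\Big(1-\frac1{\sqrt{nc}}\Big)f(m)\ \le\ \frac{\pi V_\pi+(1-\pi)S_\pi}{nT}\ \le\ \mathbb Ef(X_n)\ \le\ f(m)-D_f(\delta_n).
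$$

Thus $D_f(\delta_n)\to0$. Since $D_f$ is nondecreasing and positive on $(0,m]$, we get $\delta_n\to0$, and so $\mathbb E|X_n-m|\to0$ by Lemma 1.

By continuity at $m$ and (1), for each $\varepsilon>0$ there is a constant $K$ such that

$$
|g(x)-g(m)|+|s(x)-s(m)|\le\varepsilon+K|x-m|\qquad\text{for all }x\ge0 .
$$

Taking expectations at $x=X_n$ and using (2) yields $(V_\pi,S_\pi)/(nT)\to(g(m),s(m))$. In part 2, this limit holds for both $\pi=1/2$ and $\pi=1$, so (3) gives $L_n/n\to0$. $\square$

**Proof of Theorem 2.** Write $\bar g(x)=\alpha+zx$ on $I=(m-\eta,m+\eta)$, where $z\ge0$. By concavity, $g(x)\le\bar g(x)\le\alpha+zx$ for all $x\ge0$, with equality at $m$. Hence $H(z)=\alpha$. On $(m-\eta,m]$ the price $U'(x)=z+\alpha/x$ is strictly decreasing, so $\alpha>0$.

*Step 1: The firm uses a rate in $I$ only if $\Delta J(t,k)=z$.* Let $y\ge0$. For $x>\hat x$, we have $\bar g(x)-yx\le g(\hat x)-y\hat x$. Hence $\bar g(x)-yx\le H(y)$ for all $x$, and any maximizer of $g(x)-yx$ also maximizes $\bar g(x)-yx$. The latter function has slope $z-y$ on the open interval $I$. It can have a maximizer there only if $y=z$.

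*Step 2: Each set $Z_k=\{t>0:\Delta J(t,k)=z\}$ is countable.* The function $H$ is strictly decreasing wherever it is positive, because there its maximizing rate is positive. Thus $H(y)=\alpha$ forces $y=z$.

Suppose that $t\in Z_k$ is not an isolated point of $Z_k$. Then the derivative of $\Delta J(\cdot,k)$ vanishes at $t$, and (4) gives

$$
\frac{\partial J(t,k-1)}{\partial t}=\frac{\partial J(t,k)}{\partial t}=H(z)=\alpha>0 .
$$

For $k=1$, this contradicts $J(\cdot,0)=0$. For $k\ge2$, it gives $H(\Delta J(t,k-1))=\alpha$, so $t\in Z_{k-1}$. A subset of the line has only countably many isolated points, and the claim follows by induction on $k$.

*Step 3: The welfare loss is linear.* By Steps 1 and 2, and because $0\notin I$, the revenue-maximizing rate lies outside $I$ at all but countably many times. Its random rate therefore satisfies $|X-m|\ge\eta$ almost surely. The second claim of Lemma 1 gives $\delta\ge\eta/2$. The first claim, with $f=U$, then gives

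$$
\frac{V_1+S_1}{nT}=\mathbb EU(X)\le U(m)-D_U(\eta/2).
$$

On the other hand, Proposition 1 shows that

$$
\frac{V_{1/2}+S_{1/2}}{nT}\ge\Big(1-\frac1{\sqrt{nc}}\Big)U(m).
$$

Subtracting proves the middle inequality of the theorem. The constant $D_U(\eta/2)$ is positive because $U$ is not affine near $m$. Finally, (3) and $V_1\ge V_{1/2}$ give

$$
L_n\ge S_{1/2}-S_1\ge(V_{1/2}+S_{1/2})-(V_1+S_1). \qquad\square
$$

## References

Ben-Tal A, Hochman E (1972) More bounds on the expectation of a convex function of a random variable. *J. Appl. Probab.* 9(4):803–812.

Chen N, Gallego G (2019) Welfare analysis of dynamic pricing. *Management Sci.* 65(1):139–151. Published online 2018, https://doi.org/10.1287/mnsc.2017.2943.

Gallego G, van Ryzin G (1994) Optimal dynamic pricing of inventories with stochastic demand over finite horizons. *Management Sci.* 40(8):999–1020.

McAfee RP, te Velde V (2008) Dynamic pricing with constant demand elasticity. *Production Oper. Management* 17(4):432–438.

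Qu T, Varma SM (2026) Efficiency-reward trade-off in queues with dynamic arrivals. Preprint, arXiv:2602.00351.

Visintin A (1984) Strong convergence results related to strict convexity. *Comm. Partial Differential Equations* 9(5):439–466.
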